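\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cE{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\erfc}{erfc}
\newcommand{\mom}[1]{\left\|#1\right\|_{L^m(\PP)}}
\newcommand{\jz}{\langle z\rangle}

\begin{document}

\title[Sharpness of the reverse entropy power inequality]
{On the sharpness of the reverse entropy power inequality for convex
difference measures in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bobkov and Madiman showed that $h(X-Y)\leq h(X)+n$ for independent identically
distributed random vectors in $\RR^n$, as soon as $X-Y$ is log-concave. For
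log-concave $X$, the term $n$ has recently been reduced to $n\log 2$. It is
proved here that, under the original hypothesis and for large $n$, it can be
reduced at most by an exponentially small quantity. The best constant in the
entropy power form of the inequality is also found asymptotically when $X-Y$ has
a density $V^{-\beta}$ with $V$ convex and $\beta\geq n+1$. It is of order
$(\beta/(\beta-n))^2$, and so is the best constant for the sum $X+Y$ under the
same hypothesis.
\end{abstract}

\maketitle

\section{The sharpness problem for the difference measure inequality}
\label{sec:intro}

For a random vector $X$ in $\RR^n$ with density $f$, denote by
$$
h(X)=-\int_{\RR^n} f(x)\log f(x)\,dx, \qquad H(X)=e^{2h(X)/n}
$$
its entropy and its entropy power. Throughout, $Y$ is an independent copy of $X$.
By the Shannon--Stam inequality \cite{Sha,Sta}, both $H(X+Y)$ and $H(X-Y)$ are at
least $2H(X)$. Bounds in the opposite direction require some convexity
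(cf.\ \cite{BM2}). They are usually stated for Borell's convex measures
\cite{Bor}, with densities
\begin{equation}\label{cvx}
g(x)=V(x)^{-\beta}, \qquad V:\RR^n\to(0,+\infty] \ \text{convex}.
\end{equation}
We assume that $\beta>n$ and write $\gamma=\beta-n$. The value $\beta=\infty$
stands for the log-concave densities, which belong to all of these classes. Put
$$
\Lambda_{n,\beta}=\sum_{i=1}^n\frac{\beta}{\beta-i}, \qquad \Lambda_{n,\infty}=n.
$$

Bobkov and Madiman \cite[Theorem 1.2]{BM3} found the following entropic
counterpart of the Rogers--Shephard inequality \cite{RS}. Its hypothesis concerns
the ``difference measure'', that is, the law of $X-Y$, and not the law of $X$.

\begin{theorem}[Bobkov--Madiman]\label{thm:BM}
If $X$ has finite entropy, and $X-Y$ has a density of the form \eqref{cvx} with
$n<\beta\leq\infty$, then
\begin{equation}\label{BM}
h(X-Y)\leq h(X)+\Lambda_{n,\beta}, \qquad h(X+Y)\leq h(X)+2\Lambda_{n,\beta}.
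\end{equation}
\end{theorem}

In \cite{BM3} this is stated for $\beta\geq\max\{n+1,\beta_0n\}$, $\beta_0>1$, in
the dimension-free form
\begin{equation}\label{BMfree}
H(X-Y)\leq D_{\beta_0}H(X), \quad H(X+Y)\leq D_{\beta_0}^2H(X), \quad
D_{\beta_0}=e^{2\beta_0/(\beta_0-1)}.
\end{equation}
The same argument gives \eqref{BM} when it is run with the sharp entropy bound of
\cite{BM1,FLM}.

Later work has concentrated on the case where $X$ itself is log-concave. For this
case, Madiman and Kontoyiannis \cite{MK} (on the line) and Melbourne and Tkocz
\cite{MT} conjectured that
\begin{equation}\label{log2}
h(X-Y)\leq h(X)+n\log 2,
\end{equation}
with equality for products of exponential laws. The analogue for R\'enyi
entropies of order at least 2 was proved in \cite{MT}. The conjecture was recently
settled by Han, Zhan, Zhou and Zhu, as reported in \cite[Section 1.4]{FL}; proofs
and extensions are given in \cite[Theorem 5.5]{FL} and \cite[Theorem 2.3]{Pan}.

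This suggests that Theorem~\ref{thm:BM} could be improved as well, and so does its
proof. That proof has two steps. One is exact when $X$ is uniform on a set. The
other is exact, for $\beta=\infty$, when $X-Y$ has a density like $ce^{-|z|}$.
These two requirements look incompatible. We show that in high dimensions they can
be met together, up to an exponentially small error.

\begin{theorem}\label{thm:lc}
There are absolute constants $\alpha>0$ and $n_0$ with the following property.
For any $n\geq n_0$, there is a random vector $X$ in $\RR^n$ with finite entropy,
such that $X-Y$ has a log-concave density and
$$
\min\{h(X+Y),\,h(X-Y)\}\geq h(X)+n-e^{-\alpha n}.
$$
\end{theorem}

In particular, \eqref{log2} does not follow from the log-concavity of the
difference measure. For finite $\beta$ there is a similar statement with a
logarithmic error.

\begin{theorem}\label{thm:cvx}
There are absolute constants $C$ and $n_0$ with the following property. For any
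$n\geq n_0$ and $\beta=n+\gamma$, $\gamma>0$, there is a random vector $X$ in
$\RR^n$ with finite entropy, such that $X-Y$ has a density of the form
\eqref{cvx} and
$$
\min\{h(X+Y),\,h(X-Y)\}\geq h(X)+\Lambda_{n,\beta}-C\Big(1+\frac1\gamma\Big)\log n.
$$
\end{theorem}

Since $\Lambda_{n,\beta}\geq n(1+1/\gamma)$, the relative error here is
$O(\frac{\log n}{n})$, uniformly over all $\beta>n$. On the other hand, the second
inequality in \eqref{BM} does leave room for improvement.

\begin{theorem}\label{thm:sum}
If $X$ has finite entropy, and $X-Y$ has a density of the form \eqref{cvx} with
$\beta=n+\gamma$, $\gamma\geq1$, then
$$
H(X+Y)\leq 4\exp\Big(\frac{2}{\sqrt n}+\frac{2}{\sqrt\gamma}\Big)\,H(X-Y).
$$
If $X-Y$ is log-concave, then $H(X+Y)\leq 4H(X-Y)$.
\end{theorem}

To summarize, let $D^{\pm}_{n,\beta}$ denote the best constants in
$H(X\pm Y)\leq D^{\pm}_{n,\beta}\,H(X)$ under the hypotheses of
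Theorem~\ref{thm:BM}.

\begin{corollary}\label{cor}
For all $n\geq1$ and $n+1\leq\beta<\infty$, both $D^-_{n,\beta}$ and
$D^+_{n,\beta}$ lie between two positive absolute multiples of
$(\frac{\beta}{\beta-n})^2$. Moreover, for fixed $\beta_0>1$ and $\gamma>0$, as
$n\to\infty$,
$$
D^-_{n,\infty}\to e^2, \qquad
D^-_{n,\beta_0n}\to\Big(\frac{\beta_0}{\beta_0-1}\Big)^{2\beta_0}, \qquad
D^-_{n,n+\gamma}\sim e^{-2\Gamma'(\gamma)/\Gamma(\gamma)}\,n^2.
$$
\end{corollary}

Thus, a condition $\beta\geq\beta_0n$ with $\beta_0>1$ is necessary for either
bound in \eqref{BMfree} to hold with a dimension-free constant. Note that
\cite{BM3} also poses a question in which \eqref{cvx} is imposed on $X$ itself.
Our examples say nothing about that question.

The examples are random. We take a convolution square root of the desired density
of $X-Y$ and replace it by a Poisson cloud of small balls. This lowers the entropy
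of $X$ and changes $X-Y$ very little. Random sparse objects with regular
convolution squares are familiar from harmonic analysis \cite{Sae,Kor} and additive
combinatorics \cite{CRV}. The difficulty here is that the convexity has to hold
exactly and on the whole space, while each ball, interacting with itself, adds a
spike at the origin. For Theorem~\ref{thm:cvx} we keep the spikes small. For
Theorem~\ref{thm:lc} we choose the radii so that the spikes add up to the conical
peak of $e^{-|z|}$. This uses a representation by mixtures of covariograms of
balls, of the kind studied by Gneiting \cite{Gne}.

Section~\ref{sec:upper} contains the upper bounds and the derivation of
Corollary~\ref{cor}. Two general lemmas are collected in Section~\ref{sec:lem} and
are applied in Sections~\ref{sec:lc} and \ref{sec:cvx} to prove
Theorems~\ref{thm:lc} and \ref{thm:cvx}. In Section~\ref{sec:rmk} we comment on
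the distance to normality and on what remains open.

\section{Upper bounds for convex difference measures}
\label{sec:upper}

We write $B_r$ for the Euclidean ball of radius $r$ centered at the origin, $|A|$
for the volume of $A$, and $\check f(x)=f(-x)$. The letter $C$ denotes absolute
constants, which may change from place to place.

Let $W$ have a density $g$ of the form \eqref{cvx}, $n<\beta\leq\infty$. By
\cite[Theorem 3.1]{FLM}, which extends a result of \cite{BM1}, the function
$$
t\mapsto\sum_{i=1}^n\log\Big(t-\frac i\beta\Big)+\log\int g^t
$$
is concave for $t>n/\beta$. Comparing its slopes at $t=1$ and at infinity, and
computing its second derivative at $t=1$, one gets the known bounds
\begin{equation}\label{FLM}
h(W)\leq-\log\|g\|_\infty+\Lambda_{n,\beta}, \qquad
\Var(\log g(W))\leq\sum_{i=1}^n\Big(1-\frac i\beta\Big)^{-2}.
\end{equation}
Next, if $X$ has a density $p$ and $X-Y$ has a bounded density $g$, then
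\begin{equation}\label{jensen}
\|p\|_2^2\leq\|g\|_\infty, \qquad h(X)\geq-\log\|p\|_2^2.
\end{equation}
The first inequality follows from $\|p\|_2^2=p*\check p\,(0)$, applied to Gaussian
smoothings of $p$, and the second is Jensen's inequality. Together with
\eqref{FLM}, they give the first bound in \eqref{BM}. The second one follows from
the inequality $h(X+Y)+h(X)\leq2h(X-Y)$, cf.\ \cite[Section 2]{BM3}.

To prove Theorem~\ref{thm:sum}, we adapt an argument of Cover and Zhang \cite{CZ}.
Let $g=e^{-U}$ be the density of $X-Y$, let $Z$ be a third independent copy of
$X$, and put $U_1=U(X-Z)$, $U_2=U(Y-Z)$. The sublevel sets of $U$ are convex, and
the entropy of any random vector $W'$ is at most $\EE\,U(W')$. Hence
\begin{align*}
h(X+Y)&\leq h(X+Y-2Z)=n\log2+h\Big(\frac{(X-Z)+(Y-Z)}{2}\Big)\\
&\leq n\log2+\EE\max\{U_1,U_2\}
=n\log2+h(X-Y)+\tfrac12\,\EE|U_1-U_2|.
\end{align*}
If $U$ is convex, the maximum may be replaced with the average, and the last term
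disappears. In general, $U_1$ and $U_2$ are independent and identically
distributed given $Z$, so $\EE(U_1-U_2)^2\leq2\Var(U_1)$. By \eqref{FLM} and the
triangle inequality, for $\gamma\geq1$,
$$
\sqrt{\Var(U_1)}\leq\sqrt n+\Big(\sum_{i=1}^n\frac{i^2}{(\beta-i)^2}\Big)^{1/2}
\leq\sqrt n+n\sqrt{2/\gamma}.
$$
Thus $\frac12\EE|U_1-U_2|\leq\sqrt n+n/\sqrt\gamma$, which proves
Theorem~\ref{thm:sum}.

Let us also derive Corollary~\ref{cor} from the theorems. Comparing the sum in
$\Lambda_{n,\beta}=\beta\sum_{j=0}^{n-1}(\gamma+j)^{-1}$ with an integral, we get
\begin{equation}\label{Lam}
\frac\beta n\log\frac\beta\gamma\ \leq\ \frac{\Lambda_{n,\beta}}{n}\ \leq\
\frac\beta n\log\frac\beta\gamma+\frac1\gamma.
\end{equation}
Since $0\leq\frac\gamma n\log\frac\beta\gamma\leq1$, the number
$e^{2\Lambda_{n,\beta}/n}$ lies between $(\beta/\gamma)^2$ and
$e^4(\beta/\gamma)^2$ for $\gamma\geq1$. This gives the first assertion. (For
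$n<n_0$, use $D^\pm_{n,\beta}\geq2$ and $\beta/\gamma\leq n_0$.) In each of the
three limiting regimes, $D^-_{n,\beta}\sim e^{2\Lambda_{n,\beta}/n}$. It remains
to apply \eqref{Lam} and, for fixed $\gamma$, the expansion
$\Lambda_{n,n+\gamma}/n=\log n-\Gamma'(\gamma)/\Gamma(\gamma)+o(1)$.

\section{Random sampling of a convolution square root}
\label{sec:lem}

Fix $c>0$ and $0<\delta\leq1$. Let $p\geq0$ be an even function on $\RR^n$. Let
$(\Omega,\lambda)$ be a finite measure space, and let $\phi_\omega(x)$ be a
jointly measurable family of functions, all vanishing outside a ball $B_R$.
Assume that
\begin{equation}\label{samp}
\int p\leq1,\quad \int p^2\leq c,\quad 0\leq\phi_\omega\leq c,\quad
\int\phi_\omega\leq\delta^4,\quad
p_1:=\int_\Omega\phi_\omega\,d\lambda\leq p.
\end{equation}
Given a Poisson process $\{\omega_i\}$ with intensity $\lambda$, put
$$
\xi=\sum_i\phi_{\omega_i}-p_1,\qquad q=p+\xi\geq0,\qquad Q=\int q.
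$$
The interaction of the functions $\phi_{\omega_i}$ with themselves is described,
on average, by
$$
d=\int_\Omega\phi_\omega*\check\phi_\omega\,d\lambda,\qquad
d_+=\int_\Omega\phi_\omega*\phi_\omega\,d\lambda.
$$
Note that $\int d_+\leq\delta^4$. The remaining errors are the continuous random
functions
$$
\cE=q*\check q-p*p-d,\qquad \cE_+=q*q-p*p-d_+.
$$
Outside $B_{2R}$ they are linear in $\xi$:
\begin{equation}\label{far}
\cE(z)=(\xi+\check\xi)*p\,(z),\qquad \cE_+(z)=2\,\xi*p\,(z)\qquad(|z|>2R).
\end{equation}

\begin{lemma}\label{lem:samp}
Assume \eqref{samp}, and let $m\geq2$ be an even integer. For any measurable
function $\psi$ bounded on $B_R$,
\begin{equation}\label{lin}
\mom{\int\xi\psi}\leq m\delta\,\sup_{B_R}|\psi|.
\end{equation}
Moreover, for any $z\in\RR^n$,
\begin{equation}\label{quad}
\mom{\cE(z)}\leq6m^2\delta c,\qquad \mom{\cE_+(z)}\leq6m^2\delta c.
\end{equation}
\end{lemma}

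\begin{proof}
For bounded kernels, consider the compensated Poisson integrals
\begin{align*}
I_1(G)&=\sum_iG(\omega_i)-\int G\,d\lambda,\\
I_2(F)&=\sum_{i\neq j}F(\omega_i,\omega_j)
-2\sum_i\int F(\omega_i,\cdot)\,d\lambda+\iint F\,d\lambda\,d\lambda,
\end{align*}
where $F$ is symmetric. We use the diagram formula \cite[Chapter 12]{LP}. It
expresses the $m$-th moment of $I_1$ or $I_2$ as a sum over partitions of the
arguments of $m$ copies of the kernel. Every block must have at least two
elements, and no block may contain two arguments of the same copy. The
corresponding term is the integral of the product of the $m$ kernels, with the
arguments in each block identified.

Suppose that $|G|\leq\delta^2$ and $\int|G|\,d\lambda\leq1$. A block of size
$k\geq2$ contributes at most $\delta^{2(k-1)}\leq\delta^k$ in absolute value, and
there are at most $m^m$ partitions. So $\mom{I_1(G)}\leq m\delta$. Taking
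$G(\omega)=\int\phi_\omega\psi$ with $|\psi|\leq1$, we get \eqref{lin}.

Now suppose that $0\leq F\leq\delta^2$, that
$\int F(\omega,\cdot)\,d\lambda\leq\delta^2$ for all $\omega$, and that
$\iint F\leq1$. A partition defines a multigraph without loops, whose vertices are
the blocks and whose $m$ edges are the copies of $F$. Each connected component has
at least two edges. In a component with $k$ edges, choose a spanning tree and
bound the other edges by $\delta^2$. Then integrate out the leaves one at a time,
until a single edge remains. This shows that the component contributes at most
$\delta^{2(k-1)}\leq\delta^k$. There are at most $(2m)^{2m}$ partitions, so
$\mom{I_2(F)}\leq4m^2\delta$.

Expanding $(p+\xi)*(p+\check\xi)$, we find
$$
c^{-1}\cE(z)=I_1(G_1)+I_1(G_2)+I_1(G_3)+I_2(F).
$$
Here $cG_1$, $cG_2$, $cG_3$ are the values at $z$ of $\phi_\omega*p$,
$\check\phi_\omega*p$, $\phi_\omega*\check\phi_\omega$, and $cF$ is the
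symmetrization of $\phi_\omega*\check\phi_{\omega'}(z)$. These kernels satisfy the
above conditions by the Cauchy--Schwarz inequality, since
$$
\|\phi_\omega\|_2^2\leq\delta^4c,\qquad \|p_1\|_2^2\leq\|p\|_2^2\leq c,\qquad
\int\|\phi_\omega\|_2^2\,d\lambda\leq c.
$$
As $3m+4m^2\leq6m^2$, the bound for $\cE$ follows. For $\cE_+$, omit the
reflections.
\end{proof}

The second lemma converts information about densities into a bound on entropies.

\begin{lemma}\label{lem:ent}
Let $g=ce^{-U}$ be a probability density with $U\geq0$ and
$\int U^2g\leq\Theta^2$. Let $X$ have a density, and let $f_\pm$ be the densities
of $X\pm Y$. Assume that, for some $0<\eta\leq\frac12$, $L\geq1$ and a Borel set
$A$,
$$
f_-\leq2g,\qquad \|f_\pm-g\|_1\leq\eta,\qquad \PP\{X\notin A\}\leq\eta,\qquad
c\,|A|\leq L.
$$
Then $h(X)$ is finite, and
$$
h(X\pm Y)\geq h(X)+\int Ug-\log L-3(\Theta+2)\sqrt\eta.
$$
\end{lemma}

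\begin{proof}
By \eqref{jensen}, $h(X)\geq-\log(2c)$, and by the Cauchy--Schwarz inequality,
$f_\pm\leq2c$. Since $\EE\,U(X-Y)^2\leq2\Theta^2$, there is a point $y$ with
$\EE\,U(X-y)^2\leq2\Theta^2$. Let $\ell(x)=(1-\eta)c/L$ on $A$, and
$\ell(x)=\eta g(x-y)$ outside $A$. Then $\int\ell\leq1$, so
\begin{align*}
h(X)\leq-\EE\log\ell(X)
&\leq\log\frac Lc+\log\frac1{1-\eta}+\eta\log\frac1\eta+\Theta\sqrt{2\eta}\\
&\leq\log\frac Lc+(2\Theta+3)\sqrt\eta.
\end{align*}

Next, split $f=f_\pm$ into $f_1=\min\{f,g\}$ and $f_2=f-f_1$, and put
$s=\int f_2\leq\eta$. The function $g-f_1\leq g$ also has integral $s$, so
$\int Uf_1\geq\int Ug-\Theta\sqrt s$. Using the concavity of entropy, and then
$f_1\leq g$ and $f_2\leq2c$, we obtain
\begin{align*}
h(X\pm Y)&\geq\int f_1\log\frac{1-s}{f_1}+\int f_2\log\frac{s}{f_2}\\
&\geq\log\frac1c+\int Uf_1+(1-s)\log(1-s)+s\log\frac s2\\
&\geq\log\frac1c+\int Ug-(\Theta+3)\sqrt\eta.
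\end{align*}
It remains to subtract the two estimates.
\end{proof}

\section{Proof of Theorem~\ref{thm:lc}}
\label{sec:lc}

Let $\varphi_t(z)=(4\pi t)^{-n/2}e^{-|z|^2/4t}$ denote the normal density with
covariance matrix $2tI$. In this section the target density for $X-Y$ is
$$
g(z)=ce^{-|z|},\qquad c=\frac{1}{n!\,|B_1|}.
$$
Under $g$, the norm $|z|$ has the gamma distribution with parameter $n$.

Since $\log g$ is affine along rays, an arbitrarily small perturbation may destroy
the log-concavity of $g$. We first show that a slight smoothing restores it.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $c_1>0$ with the following property. Let $n,m\geq2$,
and let $0<v\leq1/n$ satisfy $v^{-n/m}\leq4$. If $f=(1+w)g\geq0$ and
$$
\big\|(1+|z|)^3w\big\|_{L^m(dz)}\leq c_1v^2,
$$
then $f*\varphi_{v/2}$ is log-concave, and $|f*\varphi_{v/2}-g|\leq C\sqrt{nv}\,g$.
\end{lemma}

\begin{proof}
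Fix $z$ and a unit vector $\theta$. Let $W_0$ be normal with mean $z$ and
covariance matrix $vI$. Since $nv\leq1$, we have $\EE\,e^{|W_0-z|^2/4}\leq2$, and
$$
\frac{g*\varphi_{v/2}(z)}{g(z)}=\EE\,e^{|z|-|W_0|}=1+O(\sqrt{nv}).
$$
By Jensen's inequality, this ratio is also at least $1/e$. Let $W$ have the
density $g_z(y)$ proportional to $\exp(-|y|-|y-z|^2/2v)$. Then
\begin{equation}\label{comp}
C^{-1}e^{-|y-z|}\leq\frac{g_z(y)}{\varphi_{v/2}(y-z)}\leq Ce^{|y-z|}.
\end{equation}
Put $\zeta=(W-\EE W)\cdot\theta$.

The Brascamp--Lieb inequality \cite{BL} bounds $\EE\zeta^2$ by the mean of
$\theta\cdot(-\nabla^2\log g_z(W))^{-1}\theta$. (To deal with the origin,
approximate $|y|$ by $(s+|y|^2)^{1/2}$ and let $s\to0$.) At a point $y$, this
inverse matrix has the eigenvalue $v$ in the direction of $y$, and the eigenvalue
$v-v^2/(|y|+v)$ on $y^\perp$. Hence, for a unit vector $\theta'\perp\theta$,
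$$
\EE\zeta^2\leq v-v^2\,\EE\,\frac{(W\cdot\theta')^2}{|W|^2(|W|+v)}.
$$
The event $\{|W_0-z|\leq2,\ |W_0\cdot\theta'|\geq\sqrt v/2\}$ has probability at
least $1-\frac14-\frac25$. By \eqref{comp}, the same event for $W$ has probability
bounded below. Therefore, with an absolute constant $c_2>0$,
\begin{equation}\label{margin}
\EE\zeta^2\leq v\big(1-c_2v^2(1+|z|)^{-3}\big).
\end{equation}

The bound \eqref{comp} also gives $\|g_z\|_\infty\leq Cv^{-n/2}$, as well as
$$
\EE\,(1+|W-z|)^6(1+\zeta^2/v)^2\leq C.
$$
We now use $1+|z|\leq(1+|W|)(1+|W-z|)$ and H\"older's inequality to get
\begin{align*}
\eta:=\EE\,|w(W)|\Big(1+\frac{\zeta^2}{v}\Big)
&\leq\frac{C}{(1+|z|)^3}\,\mom{(1+|W|)^3w(W)}\\
&\leq\frac{C\,\|g_z\|_\infty^{1/m}\,c_1v^2}{(1+|z|)^3}
\leq\frac{Cc_1v^2}{(1+|z|)^3}.
\end{align*}
If $c_1$ is small enough, \eqref{margin} becomes $\EE\zeta^2\leq v(1-2\eta)$.

The second derivative of $\log(f*\varphi_{v/2})$ at $z$ in the direction $\theta$
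equals $\Sigma/v^2-1/v$. Here $\Sigma$ is the variance of $y\cdot\theta$ under the
density proportional to $(1+w)g_z$. But
$$
\Sigma\leq\frac{\EE\,(1+w(W))\zeta^2}{\EE\,(1+w(W))}
\leq\frac{v(1-2\eta)+v\eta}{1-\eta}=v,
$$
which proves the log-concavity. Finally, the ratio of $f*\varphi_{v/2}(z)$ to
$g*\varphi_{v/2}(z)$ is $1+\EE\,w(W)=1+O(v^2)$.
\end{proof}

From now on $n$ is large, and $m=2n^2$. Call a possibly random function $F$
\emph{negligible} if, for some absolute constant $\alpha>0$ and all large $n$,
$$
\mom{F(z)}\leq e^{-\alpha n}(1+|z|)^{-4}g(z),\qquad z\in\RR^n.
$$
Define the absolute constant $\sigma$ by $5e\sqrt\sigma=e^{-60}$, and put
$s_0=\sigma n$.

\medskip
\noindent\emph{Step 1: A truncated square root.}
Let $S,S'$ be independent gamma variables with parameter $a=(n+1)/4$, and let
$T=S+S'$. Recall the classical formula
\begin{equation}\label{subord}
\int_0^\infty(\pi t)^{-1/2}e^{-t-r^2/4t}\,dt=e^{-r},\qquad r\geq0.
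\end{equation}
It shows that $g=\EE\,\varphi_T$ and, more generally, that
\begin{equation}\label{mix}
\EE\,F(T)\varphi_T(z)=c\int_0^\infty F(t)\,(\pi t)^{-1/2}e^{-t-|z|^2/4t}\,dt.
\end{equation}
For $t\leq|z|/8$ we have $e^{-|z|^2/4t}\leq e^{-2|z|}$. Splitting the integral at
this point, we get
\begin{equation}\label{T4}
\EE\,T^{-4}\varphi_T(z)1_{\{T\geq1\}}\leq C(1+|z|)^{-4}g(z).
\end{equation}

Put $p=\EE\,\varphi_S1_{\{S>s_0\}}$ and $P=\int p$. Then
$1-P\leq e^{s_0}2^{-a}$ is exponentially small, and $\int p^2=p*p\,(0)\leq c$.
We need a tail bound for $p$. For $t\geq n$, the ratio of the densities of $S$ and
$T$ is
$$
\frac{\Gamma(2a)}{\Gamma(a)}\,t^{-a}\leq(2a/t)^a\leq(n/t)^4.
$$
For $t\leq n$ and $|y|\geq7n$, we have
$\varphi_t(y)\leq\varphi_n(y)\leq ce^{-7|y|/4}$, since
$c=\EE(4\pi T)^{-n/2}\geq(4\pi n)^{-n/2}$. So, by \eqref{T4},
\begin{equation}\label{ptail}
p(y)\leq Cn^4(1+|y|)^{-4}g(y),\qquad |y|\geq7n.
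\end{equation}

The ratio $S/T$ has the beta distribution with parameters $(a,a)$ and is
independent of $T$. Hence
$$
g-p*p=\EE\,\chi(T)\varphi_T,\qquad
\chi(t)=\PP\Big\{\frac{\min\{S,S'\}}{T}\leq\frac{s_0}{t}\Big\}.
$$
The function $\chi$ is non-increasing and equals 1 for $t\leq2s_0$. The beta
density is at most $C\sqrt n\,(4x(1-x))^{a-1}$, which implies that
$$
\chi(t)\leq Cn^5(3/4)^a\,t^{-4},\qquad t\geq4s_0.
$$
Put $d_1=\EE\,\chi(T)\varphi_T1_{\{T<4s_0\}}$. By \eqref{T4},
\begin{equation}\label{neg1}
g-p*p-d_1\ \text{ is negligible.}
\end{equation}

\medskip
\noindent\emph{Step 2: The missing peak as a mixture of covariograms.}
For $r\geq0$ and $t_0>0$,
$$
\int_0^{t_0}e^{-r^2/4t}\,\frac{dt}{\sqrt t}
=\int_0^{t_0}\erfc\Big(\frac{r}{2\sqrt u}\Big)\frac{du}{\sqrt{t_0-u}}.
$$
Indeed, as functions of $t_0$, both sides have the Laplace transform
$\sqrt\pi\,y^{-3/2}e^{-r\sqrt y}$. The non-increasing function
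$e^{-t}\chi(t)1_{\{t<4s_0\}}$ is a mixture of indicators of intervals $(0,t_0)$
with $t_0\leq4s_0$. Applying \eqref{mix} and substituting $u=4s$, we obtain a
positive measure $\nu$ on $(0,s_0)$ such that
$$
d_1(z)=c\int\erfc\Big(\frac{|z|}{4\sqrt s}\Big)\,\nu(ds).
$$
Its total mass is $|\nu|=d_1(0)/c$, so $1-e^{-2s_0}\leq|\nu|\leq1$ by \eqref{mix}.

For $0<y<\varphi_s(0)$, consider the ball $K_{s,y}=\{\varphi_s>y\}$. We have
$\int1_{K_{s,y}}\,dy=\varphi_s$ and
$$
\int|K_{s,y}\cap(K_{s,y}+z)|\,dy=\int\min\{\varphi_s(x),\varphi_s(x-z)\}\,dx
=\erfc\Big(\frac{|z|}{4\sqrt s}\Big).
$$
For $s<s_0$, the function $p^{(s)}=\EE\,\varphi_{S-s}1_{\{S>s_0\}}$ has integral
$P$ and satisfies $p^{(s)}*\varphi_s=p$. On the triples $\omega=(s,y,x)$, define
$$
\phi_\omega=c\,1_{x+K_{s,y}},\qquad
\lambda(d\omega)=c^{-1}\,\nu(ds)\,dy\,p^{(s)}(x)\,dx.
$$
The preceding identities say that
\begin{equation}\label{exact}
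\int\phi_\omega\,d\lambda=|\nu|\,p,\qquad
\int\phi_\omega*\check\phi_\omega\,d\lambda=P\,d_1.
\end{equation}

Choose $s_1>0$ with $\nu((0,s_1))\leq e^{-2n}$. Let $\Omega$ consist of those
triples for which $s\geq s_1$, $|x|\leq6n$, and the radius of $K_{s,y}$ is at most
$r_0=5\sqrt\sigma\,n$. Then $\lambda(\Omega)<\infty$. Since $S-s\leq T$,
$$
\int_{|x|>6n}p^{(s)}\leq\int_{|z|>6n}g\leq2^ne^{-3n}\leq e^{-2n}.
$$
Moreover, if $y_0$ is the value of $\varphi_s$ on the sphere of radius $r_0$, then
$$
\int_0^{y_0}|K_{s,y}|\,dy=\int\min\{\varphi_s,y_0\}\leq\int\sqrt{y_0\varphi_s}
=2^{n/2}e^{-r_0^2/8s}\leq e^{-2n}.
$$
Consequently,
\begin{equation}\label{discard}
\int_{\Omega^c}\|\phi_\omega\|_1\,d\lambda\leq3e^{-2n}.
\end{equation}

\medskip
\noindent\emph{Step 3: Sampling.}
For $\omega\in\Omega$, we have
$\|\phi_\omega\|_1\leq r_0^n/n!\leq(5e\sqrt\sigma)^n$. So \eqref{samp} holds on
$\Omega$ with $\delta=e^{-15n}$ and $R=7n$. We use the notation of
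Section~\ref{sec:lem}.

By \eqref{exact} and \eqref{discard},
$$
0\leq d_1-d\leq(1-P)g+3ce^{-2n}.
$$
We use this for $|z|\leq n$. For $|z|\geq n$ we use instead
$d_1(z)\leq ce^{-|z|^2/16s_0}\leq ce^{-2|z|}$. It follows that $d_1-d$ is
negligible.

The errors $\cE$ and $\cE_+$ are negligible as well. For $|z|\leq14n$, their
$L^m(\PP)$-norms are at most $6m^2e^{-n}g(z)$, by \eqref{quad}. For $|z|>14n$, by
\eqref{far}, \eqref{lin} and \eqref{ptail}, these norms are at most
$$
2m\delta\sup_{|x|\leq7n}p(z-x)\leq Cmn^4e^{-8n}(1+|z|)^{-4}g(z).
$$

Write $f=q*\check q=(1+w)g$. Recalling \eqref{neg1}, we conclude that $wg$ is
negligible. Also,
$$
\|q*q-g\|_1\leq\|\cE_+\|_1+\delta^4+1-P^2,\qquad \EE|Q-P|\leq m\delta,
$$
and $\int(1+|z|)^{-m}dz\leq|B_1|\leq6$. Hence each of the four quantities
$$
\big\|(1+|z|)^3w\big\|_{L^m(dz)},\qquad |w(0)|,\qquad |Q-1|,\qquad \|q*q-g\|_1
$$
has an exponentially small expectation. Fix a realization for which all four are
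at most $\varepsilon=e^{-\alpha_1n}$, where $\alpha_1\in(0,1)$ is an absolute
constant.

\medskip
\noindent\emph{Step 4: The random vector $X$.}
Put $v=\varepsilon^{1/3}$, and let $X$ have the density $Q^{-1}q*\varphi_{v/4}$.
Then $X-Y$ and $X+Y$ have the densities
$$
f_-=Q^{-2}f*\varphi_{v/2},\qquad f_+=Q^{-2}q*q*\varphi_{v/2}.
$$
Lemma~\ref{lem:smooth} applies to $f$ and to $g$, both with $v$ and with $v/2$. In
particular, $f_-$ is log-concave, and
\begin{equation}\label{close}
|f_--g|\leq C\sqrt{nv}\,g,\qquad \|f_+-g\|_1\leq C\sqrt{nv}.
\end{equation}

Let $A$ be the union of the sampled balls. Since $q\geq c$ on $A$, we have
$c|A|\leq Q\leq1+\varepsilon$. Outside $A$ we have $q=p-p_1$, so by \eqref{exact}
and \eqref{discard},
$$
\int_{A^c}q\leq e^{-2s_0}+3e^{-2n}.
$$
Next, by Lemma~\ref{lem:smooth} and the bound on $w(0)$,
$$
\|q*\varphi_{v/4}-q\|_2^2=f*\varphi_{v/2}(0)-2f*\varphi_{v/4}(0)+f(0)
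\leq Cc\sqrt{nv}.
$$
By the Cauchy--Schwarz inequality, the smoothing therefore changes the integral of
$q$ over $A$ by at most $C(nv)^{1/4}$. So $\PP\{X\notin A\}$ is exponentially
small.

We may now apply Lemma~\ref{lem:ent} with $U(z)=|z|$, $\Theta=n+1$,
$L=1+\varepsilon$, and an exponentially small $\eta$. Since $\int Ug=n$, this
completes the proof of Theorem~\ref{thm:lc}.

\section{Proof of Theorem~\ref{thm:cvx}}
\label{sec:cvx}

If $\beta\geq n^2$, then $\Lambda_{n,\beta}\leq n+2$, and Theorem~\ref{thm:lc}
provides the example. So let $\beta<n^2$. Put
$$
N=n^{1+1/\gamma},\qquad M=N^n,\qquad b=\beta+N^{-2}.
$$
We are allowed an error $C\log N$. As before, $n$ is larger than an absolute
constant. In particular, $M$ exceeds any fixed power of $N$ that appears below.
Since $N\geq n(1+1/\gamma)$, we have
\begin{equation}\label{Lb}
\Lambda_{n,\beta}-1\leq\Lambda_{n,b}\leq n\Big(2+\frac1\gamma+\log n\Big)
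\leq3n\log N.
\end{equation}

\medskip
\noindent\emph{Step 1: The target density.}
Let $\jz=\sqrt{1+|z|^2}$ and $U_0(t)=b\log(1+t/b)$. The function $U_0$ is
increasing, subadditive and 1-Lipschitz on $[0,\infty)$. Put $U(z)=U_0(\jz)$, and
consider the probability densities
$$
g(z)=ce^{-U(z)},\qquad g_0(z)=c_0e^{-U_0(|z|)}.
$$
Integration in polar coordinates gives
$$
\int e^{-tU_0(|z|)}\,dz=n!\,|B_1|\prod_{i=1}^n\Big(t-\frac ib\Big)^{-1},
\qquad t>\frac nb.
$$
So, under $g_0$, the variable $U_0(|z|)$ is distributed as a sum of independent
exponential variables with means $b/(b-i)$, $1\leq i\leq n$. The difference
$U(z)-U_0(|z|)$ lies in $[0,1]$ and decreases in $|z|$. Hence $c\leq ec_0\leq1/|B_1|$
and $g\leq eg_0$, while $g/g_0$ increases in $|z|$. By Chebyshev's association
inequality and \eqref{Lb},
\begin{equation}\label{Umom}
\int Ug\geq\Lambda_{n,b}\geq\Lambda_{n,\beta}-1,\qquad
\int U^2g\leq C(n\log N)^2.
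\end{equation}

The largest of the above means is at most $\tau=n(1+1/\gamma)$. Therefore, the
integral of $e^{U_0(|z|)/2\tau}$ against $g_0$ is at most $e^{\Lambda_{n,b}/\tau}$.
Define $R$ by $U_0(R)=12n\log N$, that is, $e^{U_0(R)}=M^{12}$. Then
$12n\leq R\leq nN^{12}$. Since $U_0(R)\geq2\Lambda_{n,b}+6\tau\log n$, Markov's
inequality yields
\begin{equation}\label{gtail}
\int_{|z|>R}g\leq en^{-3}.
\end{equation}
By the subadditivity of $U_0$,
\begin{equation}\label{glow}
g(z)\geq e^{-1}M^{-48}c,\qquad |z|\leq4R.
\end{equation}

Below, $\partial^J$ denotes a partial derivative of order $k=|J|\leq3$. Direct
differentiation gives
\begin{equation}\label{gder}
|\partial^Jg(z)|\leq Cb^k\jz^{-k}g(z),
\end{equation}
and the same holds for derivatives along any unit vector. We claim that, if a
$C^2$-smooth function $f$ satisfies
\begin{equation}\label{goal}
|\partial^J(f-g)(z)|\leq N^{-15}\jz^{-k}g(z),\qquad z\in\RR^n,\quad k\leq2,
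\end{equation}
then $f^{-1/\beta}$ is convex.

Indeed, this convexity means that, for every unit vector $\theta$,
$$
\Phi(f):=\Big(1+\frac1\beta\Big)\Big(\frac{\partial_\theta f}{f}\Big)^2
-\frac{\partial_\theta^2f}{f}\geq0.
$$
Put $t=z\cdot\theta/\jz$ and $\ell=b/(b+\jz)\geq1/(2\jz)$. Since $b\leq2N^2$,
$$
\Phi(g)=\frac{\ell(1-t^2)}{\jz}+\Big(\frac1\beta-\frac1b\Big)\ell^2t^2
\geq\frac{1}{4\jz^2}\Big(\frac1\beta-\frac1b\Big)\geq\frac{N^{-6}}{8\jz^2}.
$$
For derivatives along $\theta$, the bound \eqref{goal} holds with $N^{-14}$ in
place of $N^{-15}$. Together with \eqref{gder}, this gives
$$
|\Phi(f)-\Phi(g)|\leq CN^{-14}b^2\jz^{-2}\leq CN^{-10}\jz^{-2},
$$
and the claim follows.

\medskip
\noindent\emph{Step 2: A square root of $g$.}
The function $e^{-U_0}$ is the Laplace transform of the density proportional to
$l^{b-1}e^{-bl}$ on $(0,\infty)$. Applying \eqref{subord} to $e^{-l\jz}$, we find
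that $g=\EE\,\varphi_T$, where $T$ now has a density proportional to
$$
e^{-1/4t}\cdot t^{(n-1)/2}\int_0^\infty l^b\,e^{-bl-l^2t}\,dl.
$$
The second factor is a multiple of the density of $b^2G_1G_2^{-2}$, where $G_1$
and $G_2$ are independent gamma variables with parameters $(n+1)/2$ and $b-n$.

We use the following facts about Bondesson's class of hyperbolically completely
monotone functions \cite[Chapter 5]{Bon}. The class contains the gamma densities
and the functions $e^{-s/t}$, $s>0$, and it is closed under pointwise
multiplication. If independent random variables have densities in this class, then
so do their products, and their powers with exponents of modulus at least 1.
Finally, every probability density in the class is infinitely divisible.

Thus, $T=S+S'$ in distribution, where $S,S'$ are positive, independent and
identically distributed. The density $\mu=\EE\,\varphi_S$ is radially decreasing
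and satisfies $\mu*\mu=g$. As $S\leq T$, the bound \eqref{gtail} holds for $\mu$
as well. Let us show that, for $k\leq3$,
\begin{equation}\label{muder}
|\partial^J\mu(z-x)|\leq M^{37}\jz^{-k}g(z),\qquad |z|\geq4R,\quad|x|\leq2R.
\end{equation}
For $y\neq0$, put $y'=(1-1/b)y$. For any $s>0$, we have
$\varphi_s(y)\leq e^{-|y|^2/4sb}\varphi_s(y')$, and so
$$
|\partial^J\varphi_s(y)|\leq C|y|^{-k}\Big(1+\frac{|y|^2}{s}\Big)^k\varphi_s(y)
\leq Cb^k|y|^{-k}\varphi_s(y').
$$
Hence $|\partial^J\mu(y)|\leq Cb^k|y|^{-k}\mu(y')$. Now take $y=z-x$, so that
$|y|\geq|z|/2$ and $|y'|-R\geq(1-1/b)|z|-3R\geq0$. At a point $z'$ of norm
$|y'|-R$, the radial monotonicity of $\mu$ gives
$$
g(z')\geq\int_{B_R}\mu(z'-u)\mu(u)\,du\geq\tfrac12\,\mu(y').
$$
On the other hand,
$$
U(z')\geq U_0\big((1-1/b)|z|\big)-3U_0(R)\geq U(z)-3-3U_0(R).
$$
So $\mu(y')\leq CM^{36}g(z)$, and \eqref{muder} follows.

\medskip
\noindent\emph{Step 3: Sampling.}
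Let $u_r$ denote the uniform density on $B_r$. Take $r=N^{-240}$, $\rho=r/n$, and
$$
p=\mu*u_r,\qquad \Omega=B_R,\qquad \phi_x=r^3c\,1_{x+B_r},\qquad
\lambda(dx)=\frac{\mu(x)\,dx}{r^3c\,|B_r|}.
$$
Then \eqref{samp} holds with $\delta=r^{n/4}=M^{-60}$, and with $R+r$ in place of
$R$. Here $\int p=1$ and $\int(p-p_1)\leq en^{-3}$. The function $d$ is at most
$r^3c$ and vanishes outside $B_{2r}$. Fix an even integer $m$ with
$N^3\leq m\leq2N^3$.

The random vector $X$ will have the density $Q^{-1}q*u_\rho*u_\rho$. Then $X-Y$
has the density $Q^{-2}f$, where
\begin{equation}\label{three}
f=g*u_r^{*2}*u_\rho^{*4}+d*u_\rho^{*4}+\cE*u_\rho^{*4}.
\end{equation}
The first-order partial derivatives of $u_\rho$ are measures of total variation at
most $n/\rho$. Hence, for $k\leq2$, the measure $\partial^Ju_\rho^{*2}$ has total
variation at most $n^4r^{-2}$. In particular, $f$ is $C^2$-smooth.

We check \eqref{goal} term by term, using the fact that $\jz^{-k}g(z)$ changes by
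a bounded factor on any unit ball. The first term in \eqref{three} is an average
of shifts of $g$ by vectors of length at most $3r$. By \eqref{gder}, its
derivative $\partial^J$ differs from $\partial^Jg$ by at most $Crb^3\jz^{-k}g$.
The second term vanishes outside $B_1$, where $g\geq e^{-2}c$, and its derivatives
of order $k\leq2$ are at most $n^4rc$ in absolute value. Both contributions are
below $N^{-16}\jz^{-k}g$.

For the third term, put $G_J=\partial^J(\cE*u_\rho^{*3})$, $k\leq2$. Then, for all
$z$,
\begin{equation}\label{GJ}
\mom{G_J(z)}\leq M^{-1}\jz^{-k}g(z),\qquad \EE|\cE_+(z)|\leq M^{-1}g(z).
\end{equation}
Indeed, for $|z|\leq4R$, by \eqref{quad} and \eqref{glow}, both left-hand sides
are at most $6en^4r^{-2}m^2M^{-12}g(z)$, while $\jz^2\leq17N^{26}$. For
$|z|\geq4R$, by \eqref{far}, \eqref{lin} and \eqref{muder}, both inequalities hold
with $2mM^{-23}$ in place of $M^{-1}$.

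Let $R_1=M^{40}$. By the choice of $m$, we have $|B_{R_1+1}|\leq e^m$ and
$|B_\rho|\geq e^{-m}$. There are at most $(n+1)^2$ indices $J$ with $k\leq2$, and
$\EE|Q-1|\leq m\delta$. So, by \eqref{GJ} and Markov's inequality, there is a
realization for which, for all these $J$,
$$
\big\|\jz^kG_J/g\big\|_{L^m(B_{R_1+1})}\leq M^{-1/2},\qquad
\|\cE_+\|_1\leq M^{-1/2},\qquad |Q-1|\leq M^{-40}.
$$
Fix this realization. For $|z|\leq R_1$, H\"older's inequality gives
$$
|\partial^J(\cE*u_\rho^{*4})(z)|=|G_J*u_\rho(z)|
\leq C|B_\rho|^{-1/m}M^{-1/2}\jz^{-k}g(z)\leq CM^{-1/2}\jz^{-k}g(z).
$$
For $|z|>R_1$, by \eqref{far}, the same derivative equals
$$
\int\partial^J\mu(z-x)\,\zeta(x)\,dx,\qquad
\zeta=(\xi+\check\xi)*u_r*u_\rho^{*4}.
$$
The function $\zeta$ vanishes outside $B_{2R}$, and we have $\int\zeta=2(Q-1)$ and
$\int|\zeta|\leq6$. Compare $\partial^J\mu(z-x)$ with $\partial^J\mu(z)$, using
\eqref{muder} with the orders $k$ and $k+1$. This bounds the integral in absolute
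value by
$$
\Big(2|Q-1|+\frac{12R\sqrt n}{R_1}\Big)M^{37}\jz^{-k}g(z)\leq M^{-1}\jz^{-k}g(z).
$$
Thus \eqref{goal} holds, and the density of $X-Y$ is of the form \eqref{cvx}.

\medskip
\noindent\emph{Step 4: The entropies.}
By \eqref{goal}, $f_-\leq2g$ and $\|f_--g\|_1\leq n^{-2}$. The function $Q^2f_+$
is given by \eqref{three} with $d_+$ and $\cE_+$ in place of $d$ and $\cE$. Since
$\int d_+\leq\delta^4$, we also have $\|f_+-g\|_1\leq n^{-2}$.

Let $x_i$ be the sampled points, and let $A$ be the union of the balls
$x_i+B_{r+2\rho}$. The number of points is at most $Q/(r^3c|B_r|)$. Therefore
$$
c\,|A|\leq Q\Big(1+\frac2n\Big)^nr^{-3}\leq2e^2N^{720},\qquad
\PP\{X\notin A\}\leq\frac1Q\int(p-p_1)\leq n^{-2}.
$$
In view of \eqref{Umom}, Lemma~\ref{lem:ent} applies with $\eta=n^{-2}$,
$L=2e^2N^{720}$ and $\Theta=Cn\log N$. It gives
$$
h(X\pm Y)\geq h(X)+\Lambda_{n,\beta}-C\log N,
$$
which is the assertion of Theorem~\ref{thm:cvx}.

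\section{Remarks}
\label{sec:rmk}

For $X$ with finite second moment, let $D(X)=h(Z)-h(X)$, where $Z$ is normal with
the same covariance matrix as $X$. Bobkov, Chistyakov and G\"otze \cite{BCG}
showed that Cram\'er's characterization of the normal law is not stable with
respect to this distance. When $X-Y$ is log-concave, the first bound in \eqref{BM}
limits the instability, since it may be rewritten as
$$
D(X)\leq D(X-Y)+\Big(1-\frac{\log2}{2}\Big)\,n.
$$
The example of Section~\ref{sec:lc} attains this bound up to an exponentially
small term, and it does so with $D(X-Y)$ bounded. Indeed, the density $ce^{-|z|}$
has covariance matrix $(n+1)I$, so \eqref{close} and Stirling's formula give
$D(X-Y)\to\frac12(1-\log2)$.

The hypothesis of Theorem~\ref{thm:BM} cannot be moved from the difference to the
sum, at least for $n\geq3$. This follows from a computation known in Fourier
restriction theory (cf.\ \cite{Fos}). Let $G$ be standard normal in $\RR^2$, and
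put $X_0=(G,|G|^2)$. The sum of two independent copies of $X_0$ has a log-concave
density, proportional to $e^{-t/2}$ on the set $\{(x,t):t\geq|x|^2/2\}$. Take
$X=X_0+\varepsilon Z$, with an independent standard normal $Z$ in $\RR^3$. Then
$X+Y$ is log-concave and its entropy is bounded below, while $h(X)\to-\infty$ as
$\varepsilon\to0$. For $n>3$, append independent normal coordinates.

Two questions are left open. First, the constant for the sum has been determined
only up to an absolute factor. In the log-concave case our bounds are
$(1-o(1))\,e^2\leq D^+_{n,\infty}\leq4e^2$, to be compared with the bound $e^4$ of
\cite{BM3}. Second, our constructions need a very large dimension, and we have not
tried to optimize $n_0$. We do not know whether, on the real line, \eqref{log2}
follows from the log-concavity of $X-Y$ alone.

\end{document}
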